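\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[The Gaussian zone and beyond]{Moderate deviations for the eigenvalue counting function of Wigner matrices with stretched exponential tails: the Gaussian zone and beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
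{\small {\bf Abstract:}
We determine the logarithmic tail asymptotics of the number of eigenvalues of an $n\times n$ Wigner matrix above an energy in the bulk, for all deviations $\sqrt{\log n}\ll k\ll n$. The entries are real, or complex with independent real and imaginary parts, and have two-sided Weibull-type tails with exponent $0<\alpha<2$; the diagonal may also vanish. The Gaussian moderate deviation principle holds for $k\ll n^{\alpha/2}\log n$ if $\alpha\le 1$ or the diagonal vanishes, and for $k\ll\sqrt n\,(\log n)^{1/(2-\alpha)}$ otherwise. This part needs only an upper bound on the tails and no matching of third or fourth moments. Both thresholds are sharp. At and beyond them, the rate is the infimal convolution of the Gaussian rate with a non-universal cost, which is linear in the first case and a power of order $\alpha$ in the second.}
\end{quote}

\section{Introduction}

The number of eigenvalues of a Wigner matrix above an energy in the bulk is of order $n$ and fluctuates on the scale $\sqrt{\log n}$. D\"oring and Eichelsbacher \cite{DE} proved a moderate deviation principle (MDP) for this number. They considered entries with stretched exponential tails which match a Gaussian ensemble up to order four, and deviations of size $o(\log n)$. The present paper treats deviations of every size between $\sqrt{\log n}$ and $n$. We show that universality extends to a power of $n$, we locate the scale on which it ends, and we compute the rate which replaces it.

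Let $X,X',Y$ be independent centred real random variables with $\E X^2=\E X'^2=1$. Let $M_n$ be a self-adjoint matrix with independent entries on and above the diagonal. The diagonal entries are distributed as $Y$. Those above the diagonal are distributed as $X$ ({\it symmetric case}, $\beta=1$) or as $(X+iX')/\sqrt2$ ({\it Hermitian case}, $\beta=2$). Conditions on $X$ are always imposed on $X'$ too. We write
$$
M_n=\sum_e X_eB_e+\diag(Y_1,\dots,Y_n),\qquad W_n=n^{-1/2}M_n .
$$
Here $B_e$ runs through the matrices $(E_{ij}+E_{ji})/\sqrt\beta$ with $i<j$ and, if $\beta=2$, also through $i(E_{ij}-E_{ji})/\sqrt2$, where the $E_{ij}$ are the matrix units. We call $e$ an {\it edge} with ends $i$ and $j$.

Let $N_I$ be the number of eigenvalues in $I$, and let $\varrho_{sc}$ be the semicircle law on $[-2,2]$. Throughout the paper $y_n\to y\in(-2,2)$, and
$$
I_n=[y_n,\infty),\qquad \rho=\frac{\sqrt{4-y^2}}{2\pi},\qquad
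\Delta_n=N_{I_n}(W_n)-n\varrho_{sc}(I_n).
$$
For the Gaussian ensembles $\Delta_n$ is asymptotically normal with variance $(\beta\pi^2)^{-1}\log n$, by Gustavsson \cite{Gu} and O'Rourke \cite{OR}. This was extended to Wigner matrices with four matching moments in \cite{DV}. For the removal of the matching condition see \cite{BM,LS}.

We write $a_n\ll b_n$ if $a_n/b_n\to0$. Real random variables $Z_n$ satisfy an MDP with speed $s_n$ and rate function $x^2/2$ if, for every Borel set $B$, all limit points of $-s_n^{-1}\log P(Z_n\in B)$ lie between the infima of $x^2/2$ over the closure and over the interior of $B$. The size of the deviation is always a sequence $k=k_n$, and we put
\begin{equation}\label{regime}
v_n=\frac{1}{\beta\pi^2}\log\frac nk,\qquad \sqrt{\log n}\ll k\ll n .
\end{equation}

The closest earlier results lie at the two ends of this range. The MDP of \cite{DE} holds for $k\ll\log n$. Bourgade, Lopatto and Zeitouni \cite[Theorem 1.8]{BLZ} obtained, without moment matching, a Gaussian upper bound with the sharp constant for bulk eigenvalues in the range $k=O(\log n)$. Cumulants of the resolvent are studied in \cite{EK}. At the other end, Bordenave and Caputo \cite{BC} proved a large deviation principle with speed $n^{1+\alpha/2}$ for the empirical measure when the entries have Weibull tails with exponent $\alpha<2$. It concerns $k$ of order $n$ and is governed by the large entries; see also \cite{Au}. For the Gaussian ensembles and $y=0$, the exponent $k^2/(2v_n)$ appears in the Coulomb gas computation of \cite{MNSV}.

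Fix $0<\alpha<2$.

\medskip\noindent
{\bf Tail-condition $(T_\alpha)$:} There is $c>0$ with $\E e^{c|X|^\alpha}+\E e^{c|Y|^\alpha}<\infty$.
\medskip

The tail-condition of \cite{DE} asks for this with some $\alpha>0$. We speak of {\it case I} if $\alpha\le1$ or $Y=0$ almost surely, and of {\it case II} otherwise. Define
$$
k_n^*=n^{\alpha/2}\log n\quad\text{in case I},\qquad
k_n^*=\sqrt n\,(\log n)^{1/(2-\alpha)}\quad\text{in case II}.
$$

\begin{theorem}\label{zone}
Assume $(T_\alpha)$ and $\sqrt{\log n}\ll k\ll k_n^*$. Then $(\Delta_n/k)_n$ satisfies an MDP with speed $k^2/v_n$ and rate function $x^2/2$.
\end{theorem}

To go further we need the exact logarithmic decay of the tails.

\medskip\noindent
{\bf Weibull-condition $(W_\alpha)$:} There is $a\in(0,\infty)$ with $t^{-\alpha}\log P(\pm X>t)\to-a$ as $t\to\infty$, for both signs. Either the same holds for $Y$ with a constant $b\in(0,\infty)$, or $Y=0$, in which case we put $b=\infty$.
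\medskip

The effect of large entries is described by the bounded increasing function
\begin{equation}\label{xi}
\xi(t)=\xi_y(t)=\int_0^t\frac{\rho\,du}{1-yu+u^2},\qquad t\in\R .
\end{equation}
The {\it cost} of a matrix $A=\sum_ex_eB_e+\diag(A_{ii})$ with real coefficients is
$\mathcal C(A)=a\sum_e|x_e|^\alpha+b\sum_i|A_{ii}|^\alpha$, where $\infty\cdot0=0$. Let
\begin{equation}\label{kappa}
\kappa=\inf\Big\{\frac{\mathcal C(A)}{\Tr\xi(A)}:\ A\text{ of any finite size},\ \Tr\xi(A)>0\Big\},
\end{equation}
and for $u\ge0$ let
$$
J_n(u)=\kappa\,n^{\alpha/2}u\quad\text{in case I},\qquad
J_n(u)=b\,n^{1-\alpha/2}(u/\rho)^\alpha\quad\text{in case II}.
$$
Our main result covers the whole range \eqref{regime}.

\begin{theorem}\label{main}
Assume $(W_\alpha)$ and $\sqrt{\log n}\ll k\ll n$. Then
\begin{equation}\label{mainformula}
-\log P(\Delta_n\ge k)=(1+o(1))\min_{0\le j\le k}\Big\{\frac{\beta\pi^2j^2}{2\log(n/k)}+J_n(k-j)\Big\},
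\end{equation}
where the minimum is over real $j$. The same holds for $P(\Delta_n\le-k)$ with $y$ replaced by $-y$ in $\kappa$. In case I we have $0<\kappa<\infty$. If $\alpha\le1$ and $b\le a$, in particular if $\alpha\le 1$ and $Y$ has the law of $X$, then
\begin{equation}\label{explicit}
\kappa=b\,\inf_{t>0}\frac{t^\alpha}{\xi(t)} .
\end{equation}
\end{theorem}

\begin{remark}
In case I put $v=(1-\alpha/2)/(\beta\pi^2)$. For $x>0$, Theorem \ref{main} gives
$$
\lim_{n\to\infty}\frac{-\log P(\Delta_n\ge x\,n^{\alpha/2}\log n)}{n^\alpha\log n}
=\begin{cases}x^2/(2v),&x\le\kappa v,\\ \kappa x-\kappa^2v/2,&x\ge\kappa v.\end{cases}
$$
For example, let all entries of a symmetric matrix be two-sided exponential with variance one, and let $y=0$. Then $\kappa=\pi\sqrt2$, and the number of positive eigenvalues has the Gaussian tail exponent exactly up to $k\sim\sqrt n\log n/(\pi\sqrt2)$. In case II the rate at $k=xk_n^*$ is strictly smaller than the Gaussian one for every $x>0$. Thus the range in Theorem \ref{zone} is optimal in both cases.
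\end{remark}

\begin{remark}
A sum of independent variables with stretched exponential tails leaves its Gaussian zone through one big jump \cite{Na}. A single matrix entry, however, changes $N_{I_n}$ by at most one. In case I our lower bound therefore uses a number of order $k$ of entries of size $\sqrt n$. If $Y=0$ and $y\le0$, then $\xi(t)+\xi(-t)\le0$, so a pattern with $\Tr\xi(A)>0$ must contain an odd cycle. In case II it is cheaper to shift all diagonal entries at once. This is why the threshold then stays at $\sqrt n$, up to logarithms, however close $\alpha$ is to $2$.
\end{remark}

The paper is organised as follows. Sections 2 and 3 prove an MDP for a matrix with truncated entries plus a deterministic deformation $A$, which shifts the counting function by $\Tr\xi(A)$. As in Johansson \cite{Jo}, we compute a Laplace transform from a loop equation under a tilted law. The equation comes from approximate integration by parts, as in \cite{KKP,HKR}. We differentiate the Laplace transform in the smoothing scale, so that only one scale has to be handled at a time. Because the tilt may be as large as a power of $n$, we also need to show that its gradient does not concentrate on a sparse set of entries. In Section 4 we condition on the large entries, using the truncation level and the Schatten norm bound of \cite{BC}, and prove Theorem \ref{zone}. Section 5 proves Theorem \ref{main}, and Section 6 treats individual eigenvalues.

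\section{Moderate deviations for deformed Wigner matrices}

Fix $\gamma\in(0,1/50]$ and $C_0\ge1$, and let $k$ satisfy \eqref{regime}. Consider
$$
H=V+A,\qquad V=n^{-1/2}\sum_{e\notin\cE}X_eB_e ,
$$
where the following data may depend on $n$.
\begin{itemize}
\item[(D1)] The $X_e$ are independent, real and centred, with $\E X_e^2=1$, $\E X_e^4\le C_0$ and $|X_e|\le L:=(\log n)^{C_0}$.
\item[(D2)] The set $\cE$ of edges is deterministic. Each index is an end of at most $d:=\min(k/\sqrt{\log n},\,n^{1-10\gamma})$ of its edges.
\item[(D3)] $A$ is deterministic and self-adjoint, and real if $\beta=1$. Its eigenvalues satisfy
$$\sum_i\min(1,\lambda_i(A)^2)+\Big|\sum_{i:\,|\lambda_i(A)|\le1}\lambda_i(A)\Big|\le C_0k .$$
\end{itemize}

\begin{theorem}\label{deformed}
Let $U_n=N_{I_n}(H)-n\varrho_{sc}(I_n)-\Tr\xi(A)$, and fix $x>0$.

{\bf(1)} If $k\le n^{1-\gamma}$, then $\log P(\pm U_n\ge xk)=-(1+o(1))\,x^2k^2/(2v_n)$.

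{\bf(2)} If $k\ge n^{1-\gamma}$, then $P(|U_n|\ge xk)\le\exp(-n^{2-10\gamma})$ for large $n$.
\end{theorem}

As the sequences of data are arbitrary, both statements are uniform in them. We have
\begin{equation}\label{xiexp}
\xi(t)=\rho\,t\,1_{\{|t|\le1\}}+O(\min(1,t^2)),
\end{equation}
and this expansion can be differentiated in $y$. Hence (D3) gives $\Tr\xi_{y_n}(A)=\Tr\xi_y(A)+o(k)$. In this section and the next we may therefore write $y$ for $y_n$. The constants $c,C>0$ are uniform for $y$ in a compact subset of $(-2,2)$, and $n$ is large.

We write $\langle M\rangle=n^{-1}\Tr M$, $\|M\|$ for the operator norm and $\|M\|_2$ for the Hilbert--Schmidt norm. Unless stated otherwise, $z=y+i\eta$. Put
$$
\hat\eta=\min(1,\eta),\qquad G=(H-z)^{-1},\qquad g=\langle G\rangle,\qquad
\eta_0=\frac{k}{n(\log n)^{1/4}} .
$$
We use the Ward identity $GG^*=\Im G/\eta$ freely. It implies $|\partial_\eta g|\le\Im g/\eta$, and that $\eta|g|$ and $\eta\Im G_{ii}$ increase with $\eta$. The smoothed counting function is
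$$
T_\eta=\Tr f_\eta(H)=\frac n\pi\int_\eta^\infty\Re g(y+it)\,dt,\qquad
f_\eta(x)=\frac1\pi\arctan\frac{x-y}\eta .
$$
We also put $f_0=1_{[y,\infty)}-\frac12$ and $T_0=\Tr f_0(H)$. For $0\le\eta'\le\eta$, treating $|x-y|\le\eta$ and $|x-y|>\eta$ separately, one finds
$$
\Big|f_{\eta'}(x)-f_\eta(x)-\frac{\eta-\eta'}\pi\Re\frac1{x-z}\Big|\le C\eta\Im\frac1{x-z}.
$$
Therefore
\begin{equation}\label{smooth}
|T_{\eta'}-T_\eta|\le Cn\eta\,|g(y+i\eta)|,\qquad 0\le\eta'\le\eta .
\end{equation}

Let $m=m(z)$ be the Stieltjes transform of $\varrho_{sc}$. It satisfies $m=-1/(z+m)$, $|m|\le1$ and $|1-m^2|\ge c$. Fix $\delta>0$ so small that $\Im m\ge10\delta$ for $\eta\le1$, and that $|(z+u)^{-2}-m^2|\le|1-m^2|/4$ for all $\eta>0$ and $|u-m|\le6\delta$. Put
$$
R_u=(A-z-u)^{-1},\qquad \Phi(u)=u-\langle R_u\rangle .
$$

\begin{lemma}\label{det}
For $|u-m|\le5\delta$ we have
\begin{equation}\label{Rbounds}
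\|R_u\|\le\frac C{1+\eta},\qquad \Big\|R_u+\frac1{z+u}\Big\|_2\le\frac{C\sqrt k}{1+\eta},\qquad
\Big|\frac{\Phi'(u)}{1-m^2}-1\Big|\le\frac12 .
\end{equation}
In this disc $\Phi$ has a unique zero $m_A$. It satisfies $|m_A-m|\le Ck/(n(1+\eta))$, $|\partial_\eta m_A|\le C$ and
\begin{equation}\label{centre}
\frac n\pi\int_{\eta_0}^\infty\Re m_A\,d\eta=n\varrho_{sc}([y,\infty))-\frac n2+\Tr\xi(A)+o(k).
\end{equation}
\end{lemma}

\begin{proof}
For $|u-m|\le6\delta$, the number $\omega=z+u$ satisfies $\Im\omega\asymp|\omega|\asymp1+\eta$. For real $\lambda$,
$$
\frac1{\lambda-\omega}+\frac1\omega=\frac{\lambda}{\omega(\lambda-\omega)}
=-\frac\lambda{\omega^2}1_{\{|\lambda|\le1\}}+O\Big(\frac{\min(1,\lambda^2)}{1+\eta}\Big).
$$
This gives the first two bounds. It also gives $\Phi(u)=u+1/(z+u)-r(u)$ with $|r|\le Ck/(n(1+\eta))$. By Cauchy's estimate $r'$ obeys the same bound on the smaller disc, and the third bound follows. The contraction principle now yields $m_A$, with
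$$
m_A-m=\frac{r(m)}{1-m^2}+O\Big(\frac{k^2}{n^2(1+\eta)^2}\Big).
$$
Implicit differentiation bounds $\partial_\eta m_A$. Since $(z+m)'=1/(1-m^2)$,
$$
\frac{n\,r(m)}{1-m^2}=-\frac d{dz}\sum_i\log(1+m\lambda_i(A)).
$$
The real part of the right side has integral $\sum_i\arg(1+m(y+i0)\lambda_i(A))$ over $\eta>0$. Differentiation in $t$ shows that $\arg(1+m(y+i0)t)=\pi\xi(t)$. Thus \eqref{centre} holds with error $O(n\eta_0+k^2/n)$.
\end{proof}

We use two concentration inequalities for a real function $Z$ of the $X_e$, see \cite[Theorems 6.7 and 7.12]{BLM}. Let $\omega_e(Z)$ be the largest change of $Z$ caused by moving $X_e$ within $[-L,L]$ from the current configuration.
\begin{itemize}
\item[(C1)] If $\sum_e\omega_e(Z)^2\le v$ everywhere, then $P(|Z-\E Z|>t)\le2e^{-t^2/(2v)}$.
\item[(C2)] If $Z$ is convex and $\ell$-Lipschitz, it differs from its median by more than $t$ with probability at most $4e^{-t^2/(16L^2\ell^2)}$.
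\end{itemize}

\begin{lemma}\label{global}
Let $z$ have arbitrary real part and imaginary part $\eta\ge n^{-1/4}$. For deterministic $Q$, and for $S=G$ or $S=\eta G^2$,
\begin{align}
P(|\Tr Q(S-\E S)|>t)&\le4\exp\big(-ct^2n\eta^4\hat\eta^2L^{-4}\|Q\|_2^{-2}\big),\label{concG}\\
P(|T_\eta-\E T_\eta|>t)&\le2\exp(-ct^2\hat\eta^4L^{-4}),\label{concT}\\
\|\E G-(A-z-\E g)^{-1}\|&\le Cn^{-10\gamma}(\eta^{-3}+\eta^{-5}).\label{meanG}
\end{align}
If $\Re z=y$ and $\eta\ge n^{-3\gamma/2}$, then $|\E g-m_A|$ is also bounded by the right side of \eqref{meanG}, and $\|\E G\|\le C$.
\end{lemma}

\begin{proof}
Let $K=GQG$, and let $e$ have ends $i,j$. The resolvent expansion to second order gives
$$
\omega_e(\Tr QG)\le\frac{CL}{\sqrt n}(|K_{ij}|+|K_{ji}|)+\frac{CL^2}{n\eta}\sum_{p,q\in\{i,j\}}|K_{pq}| .
$$
The squares sum to at most $CL^4n^{-1}\hat\eta^{-2}\eta^{-4}\|Q\|_2^2$. Cauchy's formula on the circle of radius $\eta/2$ around $z$ transfers this bound to $\eta G^2$. Now (C1) gives \eqref{concG}. In the same way \eqref{concT} follows from $\omega_e(T_\eta)\le CLn^{-1/2}|(\Im G)_{ij}|+CL^2/(n\eta^2)$.

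Taylor's formula gives $|\E[X_e\varphi(X_e)-\varphi'(X_e)]|\le C\sup_{[-L,L]}|\varphi''|$. Apply this to $\varphi=u^*B_eGw$, with unit vectors $u,w$. We have $|\varphi''|\le2n^{-1}\eta^{-2}\|B_eu\|\,\|B_eGw\|$, and moving $X_e$ changes $\|B_eGw\|$ by at most a factor $2$. As $\sum_e\|B_eu\|^2\le Cn$, we obtain in operator norm
$$
\E[VG]=-\frac1n\sum_{e\notin\cE}\E[B_eGB_eG]+O(n^{-1/2}\eta^{-3}).
$$
Since $G$ is symmetric when $\beta=1$,
\begin{equation}\label{sumB}
\sum_eB_eGB_e=\Tr G+\Big(\frac2\beta-1\Big)G-\frac2\beta\diag G .
\end{equation}
The edges of $\cE$ contribute at most $Cd/\eta$ in norm to this sum. Moreover \eqref{concG} with $Q=1/n$ gives $\E|g-\E g|\le CL^2n^{-1}\eta^{-2}\hat\eta^{-1}$. So $(A-z)G+VG=1$ implies
$$
(A-z-\E g)\,\E G=1+O\big(n^{-10\gamma}(\eta^{-2}+\eta^{-4})\big),
$$
which proves \eqref{meanG}. Taking the trace bounds $\Phi(\E g)$. For large $\eta$ we have $|\E g-m|\le\delta$. The last assertions follow from \eqref{Rbounds} by continuity in $\eta$.
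\end{proof}

\begin{proof}[Proof of Theorem \ref{deformed} (2)]
Here $\eta_0\ge n^{-3\gamma/2}$. By Lemma \ref{global}, $\E T_{\eta_0}$ differs from the left side of \eqref{centre} by $O(n^{1-10\gamma}\eta_0^{-4})=o(k)$. By \eqref{concG} and \eqref{concT}, outside an event of probability at most $\exp(-n^{2-10\gamma})$ we have $|g(y+i\eta_0)|\le C$ and $|T_{\eta_0}-\E T_{\eta_0}|\le xk/2$. Now use \eqref{smooth} with $\eta'=0$.
\end{proof}

\section{The loop equation under exponential tilts}

In this section $k\le n^{1-\gamma}$, so that $v_n\asymp\log n$. Let $\theta=O(k/\log n)$ be real, and put $\sigma=k/\sqrt{\log n}$. Then
$$
1+|\theta|\ll\sigma\le n^{1-\gamma},\qquad d\le\sigma,\qquad n\eta_0=\sigma(\log n)^{1/4}.
$$
For $\eta\ge\eta_0$, a {\it tilt of level $\eta$} is a function
$$
F=\theta T_{\eta'}+\phi(\zeta),\qquad \eta'\in[\eta/2,\eta],\qquad \zeta=n\eta\,(g-m_A)(y+i\eta).
$$
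Here $\phi:\C\to\R$ has first and second partial derivatives bounded by $C_1\sigma$, with $C_1$ a large absolute constant, and $\sup\phi-\inf\phi\le\delta\sigma n\eta+\sigma$. We write $P_F$ and $\E_F$ for the law with density $e^F/\E e^F$, and $P_\eta$ and $\E_\eta$ when $F=\theta T_\eta$. The gradient of $F$ as a function of $H$ is
\begin{equation}\label{grad}
\nabla F=\frac\theta\pi\Im G(y+i\eta')-\eta\big(\phi_\zeta G^2+\phi_{\bar\zeta}G^{*2}\big).
\end{equation}
It is a real function of $H$, bounded in modulus by $C\sigma\Im G$.

We call $F$ {\it regular} if
\begin{equation}\label{regular}
P_F\big(|g-m_A|(y+it)>2\delta\big)\le e^{-c_1\sigma nt}\qquad\text{for all }t\ge\eta .
\end{equation}
The constant $c_1>0$ depends only on $\delta$. It is fixed in Lemma \ref{boot}, where we show that every tilt is regular.

Put $\tau=\gamma/100$ and $p=n^{1-50\tau}$. A symmetric set of off-diagonal positions is {\it sparse} if it has at most $p$ elements in each column. Let $\Gamma=C_2(\log(e/\hat\eta))^{C_2}$, with $C_2$ large.

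\begin{lemma}\label{apriori}
Let $F$ be a regular tilt of level $\eta$. On an event $\Omega$ with $P_F(\Omega^c)\le e^{-c\log^2n}$ the following hold.
\begin{itemize}
\item[(i)] $|G_{ij}(y+it)|\le\Gamma$ for all $i,j$ and all $t\in[\eta/2,\eta]$.
\item[(ii)] $\sum_{(i,j)\in\mathcal S}|(\nabla F)_{ij}|^2\le n^{1-\tau/2}\sigma^2/\hat\eta$ for every sparse set $\mathcal S$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $\eta\le1$. We bound the diagonal by the Schur complement formula, as in \cite{ESY}. Let $\eta_1=\sigma L^2(\log n)^2/n$, and work at a height $t\in[\max(\eta,\eta_1),1]$. Let $G^{(i)}$ be the resolvent of the minor without index $i$, and let $h$ be the $i$-th column of $H$ without its diagonal entry. Then
$$
|G_{ii}|\le Z^{-2},\qquad Z=\|(\Im G^{(i)})^{1/2}h\| .
$$
If $|g-m_A|\le2\delta$, interlacing gives $n^{-1}\Tr\Im G^{(i)}\ge5\delta$. Condition on a minor with this property. The deterministic part of $h$ only increases $\E Z^2$, so $\E Z^2\ge5\delta-d/(nt)\ge4\delta$. The function $Z$ is convex and $C(nt)^{-1/2}$-Lipschitz. By (C2), the event $Z^2<\delta$ has conditional probability at most $Ce^{-cnt/L^2}$.

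Changing the $i$-th row and column is a perturbation of rank at most two, so by interlacing it changes $F$ by at most $C\sigma$. Conditional probabilities under $P_F$ thus exceed those under $P$ by at most a factor $e^{C\sigma}$. Since $nt/L^2\ge\sigma\log^2n$, we can use \eqref{regular} and a union bound over $i$ and dyadic $t$. By monotonicity we get, with the required probability,
$$
\max_i\Im G_{ii}(y+it)\le C\max(1,\eta_1/t)\qquad\text{for all }t\ge\eta/2 .
$$
Integrating $|\partial_tG_{ij}|\le\max_l\Im G_{ll}/t$ downwards from $t=1$ gives the bound $C(\log(e/\eta)+\eta_1/\eta)$. This is at most $\Gamma$, because $\eta_1/\eta\le L^2\log^2n$, and $\log(1/\eta)\ge c\log n$ when $\eta<\eta_1$.

(ii) Put $\eta_*=n^{-\tau}$. The oscillation of $F$ is at most $C\sigma n$, so
\begin{equation}\label{crude}
P_F\le\exp(Cn^{2-100\tau})\,P .
\end{equation}

{\it The case $\eta\ge\eta_*$.} If $\Im\omega\ge\eta/2$, then (D3) gives $\|(A-\omega)^{-1}+\omega^{-1}\|_2\le C\sqrt k\,\hat\eta^{-2}$. Let $S$ be $G(y+i\eta')$ or $\eta G^2$. By \eqref{meanG} and Cauchy's formula, the off-diagonal part of $\E S$ has Hilbert--Schmidt norm at most $n^{1/2-\tau}$.

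For each sparse set take a $\frac12$-net of the matrices $Q$ supported on it with $\|Q\|_2=1$. These nets have at most $\exp(Cnp\log n)$ elements in all. By \eqref{concG}, each $Q$ satisfies $|\Tr Q(S-\E S)|\le n^{1/2-\tau}$ outside probability $\exp(-n^{2-9\tau})$. This absorbs both the union bound and \eqref{crude}. So $\sum_{\mathcal S}|S_{ij}|^2\le Cn^{1-2\tau}$ for all sparse $\mathcal S$, and (ii) follows from \eqref{grad}.

{\it The case $\eta<\eta_*$.} Let $K=\eta_*\Im G(y+i\eta_*)$, so that $0<K\le1$. By Lemma \ref{global}, $\|\E K\|\le C_3\eta_*$. Put $\eps^2=(C_3+2)\eta_*$ and $\ell=\lceil n\eta\eta_*\rceil$. Let $\mathcal N$ be a union of $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor p\rfloor$, with $\log|\mathcal N|\le Cp\log n$.

Choose $u_1,u_2,\ldots\in\mathcal N$, for as long as possible, so that each $K^{1/2}u_j$ has distance at least $\eps$ from the span of its predecessors. Let $\cB$ be the event that $\ell$ vectors can be chosen. On $\cB$, the Gram determinant of $K^{1/2}u_1,\dots,K^{1/2}u_\ell$ is at least $\eps^{2\ell}$, while that of $u_1,\dots,u_\ell$ is at most one. Let $\Pi$ be the projection onto the span of $u_1,\dots,u_\ell$. The compression of $K$ to this span has determinant at least $\eps^{2\ell}$, so $\Tr\Pi K\ge\ell\eps^2$. By \eqref{concG} with $Q=\Pi$,
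\begin{equation}\label{greedy}
P(\cB)\le4|\mathcal N|^\ell\exp(-c\ell n\eta_*^6L^{-4})\le\exp(-n\eta\cdot n^{1-8\tau}).
\end{equation}

We transfer this to $P_F$. If $\eta\ge\eta_2:=n^{-10\tau}$, then \eqref{crude} suffices. If $\eta<\eta_2$, let $\mathcal A$ be the event that $|T_{\eta_2}-\E T_{\eta_2}|\le n\eta_2$ and $|g(y+i\eta_2)|\le2$. Lemma \ref{global} gives $P(\mathcal A^c)\le\exp(-n^{2-61\tau})$, so $P_F(\mathcal A^c)\le e^{-n}$ by \eqref{crude}. By \eqref{smooth} and the monotonicity of $\eta|g|$, the oscillation of $F$ on $\mathcal A$ is at most $C\sigma n^{1-10\tau}$. As $n\eta\ge\sigma$, the bound \eqref{greedy} absorbs it. In both cases $P_F(\cB)\le e^{-\sqrt n}$.

Outside $\cB$ there is a projection $\Pi'$ of rank less than $\ell$ such that $\|(1-\Pi')K^{1/2}u\|\le2\eps$ for all unit vectors $u$ with at most $p$ nonzero coordinates. Write $\nabla F=K^{1/2}S$. The inequality $(\eta/\eta_*)\sqrt{x^2+\eta_*^2}\le\sqrt{x^2+\eta^2}$ shows that $|S|\le C\sigma|G|$ as functions of $H$. Let $S_j$ be the $j$-th column of $S$. For $u$ as above,
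$$
|u^*K^{1/2}S_j|\le2\eps\|S_j\|+\|\Pi'S_j\| .
$$
Take the supremum over $u$, square and sum over $j$. Using (i), we get
$$
\sum_{\mathcal S}|(\nabla F)_{ij}|^2\le8\eps^2\|S\|_2^2+2(\ell-1)\|S\|^2\le C\Gamma\eta_*\,n\sigma^2/\eta .
$$
This proves (ii).
\end{proof}

Since $n\eta\ge(\log n)^{1/4}$, we have $\Gamma\le C(n\eta)^C$. So (i) and \eqref{regular} imply, for a regular tilt,
\begin{equation}\label{bad}
\E_F\big[(1+|g|^2)\,1_{\{|g-m_A|>2\delta\}}\big]\le C(n\eta)^{-2}.
\end{equation}

\begin{lemma}\label{loop}
Let $F$ be a regular tilt of level $\eta$. Let $R$ be deterministic, with $\|R\|\le C$ and $\|R-r_0\|_2\le C\sqrt k$ for a scalar $|r_0|\le C$. Then
\begin{equation}\label{loopeq}
\E_F\langle R(V+g)G\rangle=\frac2{\beta n}\E_F\langle R\,\nabla F\,G\rangle-\frac{2-\beta}{\beta n}\E_F\langle RG^2\rangle+O\Big(\frac{\sigma\hat\eta^c}{n\eta}\Big).
\end{equation}
In particular, the left side is $O(\sigma/(n\eta))$.
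\end{lemma}

\begin{proof}
{\it Step 1: one variable.} Let $X$ be as in (D1). Let $h\in C^3$ and real $F\in C^2$ be functions on $[-L,L]$ with $|F''|\le\mu\le L^{-7}$. Write $\tilde\E$ for the expectation tilted by $e^{F(X)}$, and put $h_l^*=\sup|h^{(l)}|$ and $q(t)=\min(|t|,t^2)$. We claim that
\begin{equation}\label{stein}
|\tilde\E[Xh-h'-hF']|\le C\,\tilde\E\big[|h''|+h_3^*+h_1^*|F'|+(|h|+h_1^*)(\mu+L^5q(F'))\big].
\end{equation}
Let $t=|F'(0)|$. We shall use the pointwise bounds
\begin{equation}\label{move}
|h(0)|\le|h(X)|+Lh_1^*,\qquad q(t)\le4q(F'(X))+4\mu^2L^2 .
\end{equation}
If $t>1/L$, the left side of \eqref{stein} is at most
$$
CL(|h(0)|+h_1^*)(L+t)\le CL^4(|h(0)|+h_1^*)\,q(t),
$$
and \eqref{move} gives the claim.

If $t\le1/L$, then $F-F(0)$ is bounded. The function $\varphi=he^{F-F(0)}$ satisfies $|\varphi''(x)|\le C(1+|x|)\Lambda$, where
$$
\Lambda=|h''(0)|+h_3^*+h_1^*(t+\mu)+|h(0)|\mu+|h(0)|q(t).
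$$
By Taylor's formula and $\E X^4\le C_0$, the left side of \eqref{stein} is at most $C\Lambda$. For the last term of $\Lambda$ use \eqref{move}. In the other terms, replace the values at $0$ by the values at $X$ and use $\tilde\E|X|\le C$. This costs only $C(h_3^*+\mu h_1^*)$, so \eqref{stein} holds.

{\it Step 2: the error terms.} We give the estimates for $\eta\le1$. Every term is linear in $GR$, and $\|GR\|\le C/\eta$. So for $\eta>1$ the estimates for $\eta=1$ hold with an extra factor $1/\eta$. All terms are bounded by $n^C/\eta$, so the contribution of $\Omega^c$ is negligible.

Put $h_e=\Tr(B_eGR)$, so that $\langle RVG\rangle=n^{-3/2}\sum_{e\notin\cE}X_eh_e$. Primes denote derivatives in $X_e$; thus $F_e'=n^{-1/2}\Tr(B_e\nabla F)$. For $e$ with ends $i,j$ put
$$
o_e=|G_{ij}|+|G_{ji}|,\quad u_e=|(GR)_{ij}|+|(GR)_{ji}|,\quad w_e=u_e+|(GR)_{ii}|+|(GR)_{jj}| .
$$
Let $\Omega_e$ be the event that Lemma \ref{apriori} (i) holds for some value of $X_e$ in $[-L,L]$. It contains $\Omega$ and does not depend on $X_e$. On $\Omega_e$, the resolvent identity shows that (i) holds with $2\Gamma$ for all values of $X_e$, and that $w_e$ varies with $X_e$ by at most a bounded factor. The entries of $\eta G^2$ are $O(\Gamma)$ by the Ward identity. Hence, on $\Omega_e$,
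$$
|F_e''|\le\mu:=C\sigma\Gamma^2/n,\qquad |h_e|\le u_e,\qquad h_{e,l}^*\le C\Gamma^ln^{-l/2}w_e .
$$
Since $B_e$ has zero diagonal, every term of $h_e''=2n^{-1}\Tr(B_eGB_eGB_eGR)$ contains an off-diagonal entry of $G$ or of $GR$. Therefore
$$
|h_e''|\le Cn^{-1}(\Gamma^2u_e+\Gamma o_ew_e).
$$

On $\Omega$, the Ward identity and $(GR)_{ii}=r_0G_{ii}+(G(R-r_0))_{ii}$ give
$$
\sum_e(u_e^2+o_e^2)\le\frac{Cn\Gamma}\eta,\qquad
\sum_ew_e^2\le Cn^2\Gamma^2\Big(1+\frac k{n\eta}\Big),\qquad
\sum_e(F_e')^2\le\frac{C\sigma^2\Gamma}\eta .
$$
Each column of $\nabla F$ has squared norm at most $C\sigma^2\Gamma/\eta\le Cn\sigma\Gamma$. So each index is an end of at most $C\sigma\Gamma n^{2\tau}\le p$ edges with $|F_e'|>n^{-\tau}$. We apply Lemma \ref{apriori} (ii) to these edges, and $q(F_e')\le n^{-\tau}|F_e'|$ to the others. This gives
$$
\sum_eq(F_e')^2\le Cn^{-\tau/2}\sigma^2/\eta .
$$

Now apply \eqref{stein} on $\Omega_e$, conditionally on all variables except $X_e$, and sum over $e$ with the Cauchy--Schwarz inequality. We find that
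$$
n^{-3/2}\sum_{e\notin\cE}\big|\E_F[X_eh_e-h_e'-h_eF_e']\big|
\le\frac{C\sigma\Gamma^4}{n\eta}\Big(\sqrt\eta+\sqrt{k/n}+L^5n^{-\tau/4}\Big).
$$
As $\eta\ge1/n$, the right side is $O(\sigma\eta^c/(n\eta))$.

{\it Step 3: the main terms.} We have
$$
n^{-3/2}(h_e'+h_eF_e')=n^{-2}\big(-\Tr(B_eGB_eGR)+\Tr(B_eGR)\Tr(B_e\nabla F)\big).
$$
We sum over all edges, using \eqref{sumB} and $\sum_e\Tr(B_e\nabla F)B_e=\frac2\beta(\nabla F-\diag\nabla F)$. This produces $-g\langle RG\rangle$, the two main terms of \eqref{loopeq}, and two diagonal terms.

The diagonal terms, and the sum of the first trace over $\cE$, are at most $C\sigma\Gamma n^{-3/2}\|GR\|_2\le C\sigma\Gamma^2/(n\sqrt\eta)$, because $d\le\sigma$. The set $\cE$ is sparse, so by Lemma \ref{apriori} (ii) the sum of the product of traces over $\cE$ is at most $C\Gamma n^{-\tau/4}\sigma/(n\eta)$. This proves \eqref{loopeq}. Its main terms are at most $C\sigma\,\E_F[\Im g]/(n\eta)$, and $\E_F[\Im g]\le C$ by \eqref{bad}.
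\end{proof}

\begin{lemma}\label{boot}
Every tilt of level $\eta\ge\eta_0$ is regular. For $\eta'\in[\eta/2,\eta]$,
\begin{equation}\label{second}
\E_{\eta'}\big|(g-m_A)(y+i\eta)\big|^2\le C\Big(\frac\sigma{n\eta}\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q=1+\delta/10$. Along with the lemma we prove
\begin{equation}\label{ind}
P_\eta\big(|g-m_A|(y+i\eta)>\delta\big)\le\exp(-q^{-1/2}\delta\sigma n\eta).
\end{equation}
The event is empty when $\eta$ exceeds a constant. It therefore suffices to derive all assertions at level $\eta$ from \eqref{ind} at the levels $t_l=q^l\eta$, $l\ge1$.

Let $\cB_l$ be the event in \eqref{ind} at level $t_l$. On $\cB_l^c$ we have $|g-m_A|\le2\delta$ at all heights in $[t_{l-1},t_l]$. This follows from $|\partial_tg|\le|g|/t$, the same bound for $m$, and $m_A-m=o(1)$.

Let $F$ be a tilt of level $\eta$. By \eqref{smooth}, the oscillation of $F-\theta T_{t_l}$ on $\cB_l^c\cup\cB_{l+1}^c$ is at most
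$$
C|\theta|nt_l+\delta\sigma n\eta+\sigma\le(q^{-1}+o(1))\,\delta\sigma nt_l .
$$
Consequently
$$
P_F(\cB_l\setminus\cB_{l+1})\le e^{(q^{-1}+o(1))\delta\sigma nt_l}\,\frac{P_{t_l}(\cB_l)}{P_{t_l}(\cB_l^c)}\le e^{-2c_1\sigma nt_l},
$$
where $c_1=\delta(q^{-1/2}-q^{-1})/3$. Summing over $l$ gives \eqref{regular}. Thus Lemma \ref{loop} applies to all tilts of level $\eta$.

Let $\psi(\zeta)$ be a mollification of $\min(|\zeta|,\delta n\eta)$ on scale one. Take $F=\theta T_{\eta'}+x\sigma\psi(\zeta)$ with $x\in[0,1]$. If $\chi(\zeta)$ is a complex function with $C^2$-norm at most $C'$, then
$$
\chi=(2C'+\Re\chi)+i(2C'+\Im\chi)-2C'(1+i).
$$
Adding the logarithm of one of the first two brackets to $F$ gives another tilt of level $\eta$. So Lemma \ref{loop} implies
\begin{equation}\label{weighted}
\big|\E_F[\chi\,\langle R(V+g)G\rangle]\big|\le C\sigma/(n\eta).
\end{equation}

Let $\chi_0\in[0,1]$ be a smooth cutoff in $g$, equal to $1$ for $|g-m_A|\le2\delta$ and to $0$ for $|g-m_A|\ge3\delta$. Put
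$$
\chi=\frac{\chi_0}{1-m^2}\,\frac{\bar\zeta}{\sqrt{1+|\zeta|^2}} .
$$
By \eqref{Rbounds}, $\Re(\chi\Phi(g))\ge\chi_0(|\zeta|-1)/(2n\eta)$. On the other hand,
\begin{equation}\label{resid}
G=R_u-R_u(V+u)G .
\end{equation}
Taking $u=g$ and using Cauchy's formula for $R_g$, we get
$$
\chi\Phi(g)=-\frac1{2\pi i}\oint_{|u-m_A|=4\delta}\frac\chi{u-g}\,\langle R_u(V+g)G\rangle\,du .
$$
We apply \eqref{weighted} to the weights $\chi/(u-g)$ and obtain $\E_F[\chi_0|\zeta|]\le C\sigma$. With \eqref{bad} this gives $\E_F\psi\le C\sigma$. Since $\sigma\E_F\psi=\partial_x\log\E e^F$, integration over $x\in[0,1]$ yields
$$
\E_{\eta'}\exp\big(\sigma\min(|\zeta|,\delta n\eta)\big)\le e^{C\sigma^2}.
$$
The constant depends only on those in \eqref{regular} and Lemma \ref{loop}, so it does not grow along the induction. As $\sigma\ll n\eta$, Chebyshev's inequality gives \eqref{ind}. Together with \eqref{bad} it also gives \eqref{second}.
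\end{proof}

\begin{proof}[Proof of Theorem \ref{deformed} (1)]
We have $T_\eta\to0$ uniformly as $\eta\to\infty$. Differentiation in $\eta$ therefore gives
\begin{equation}\label{flow}
\log\E e^{\theta T_{\eta_0}}=\frac{\theta n}\pi\int_{\eta_0}^\infty\Re\E_\eta\,g(y+i\eta)\,d\eta .
\end{equation}
Let $M=R_{m_A}$, so that $\langle M\rangle=m_A$. By \eqref{resid},
\begin{equation}\label{lin}
g-m_A=-\langle M(V+g)G\rangle+(g-m_A)\langle MG\rangle .
\end{equation}
For $\eta\ge1$, Lemma \ref{loop} with $R=\eta M$ and \eqref{second} give $|\E_\eta g-m_A|\le C\sigma/(n\eta^2)$.

Now let $\eta_0\le\eta\le1$, and put $\nu=\sqrt{k/(n\eta)}$. Lemma \ref{det} gives $\|M-m\|_2\le C\sqrt k$. Hence
\begin{equation}\label{Mm}
|\langle(M-m)S\rangle|\le C\nu\sqrt{\Im g}\qquad\text{for } S\in\{G,\ \eta G^2,\ \eta(\Im G)G\}.
\end{equation}
By \eqref{second}, the norm of $\langle MG\rangle-m^2$ in $L^2(P_\eta)$ is thus $O(\nu)$.

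Next we bound $g'=\langle G^2\rangle$. With $\eps=\sqrt{\sigma/(n\eta)}\le\min(1,\nu)$, Taylor's formula gives
$$
|g(z+i\eps\eta)-g(z)-i\eps\eta\,g'(z)|\le\eps^2\Im g(z).
$$
Using \eqref{second} at both heights and $|\partial_\eta m_A|\le C$, we get $\E_\eta|\eta g'|\le C(\nu+\eta)$.

For $F=\theta T_\eta$ we have $\nabla F=\frac\theta\pi\Im G$, and
$$
\langle(\Im G)G\rangle=\frac{i\Im g}{2\eta}+\frac{g'}{2i}.
$$
Inserting these facts, \eqref{Mm} and Lemma \ref{loop} into \eqref{lin}, we obtain
$$
\E_\eta g-m_A=-\frac\theta{\beta\pi n\eta}\,\frac{i\,m\Im m}{1-m^2}+O\Big(\frac\sigma{n\eta}(\eta^c+\nu)\Big).
$$
Since $|m|=1$ at $\eta=0$, we have $i\,m\Im m/(1-m^2)=-\frac12+O(\eta)$. Moreover
$$
\sigma\int_{\eta_0}^1(\eta^c+\nu)\frac{d\eta}\eta\le C\sigma(\log n)^{1/8}=o(k),
\qquad \log\frac1{\eta_0}\sim\log\frac nk .
$$
So \eqref{flow} and \eqref{centre} give
$$
\log\E\exp\Big(\theta\big(T_{\eta_0}+\tfrac n2-n\varrho_{sc}(I_n)-\Tr\xi(A)\big)\Big)=\frac{\theta^2v_n}2+o(|\theta|k).
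$$
Take $\theta=xk/v_n$ with $x\in\R$ fixed. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} proves the assertion with $T_{\eta_0}$ in place of $T_0$. Finally, use \eqref{smooth} and \eqref{regular} with $F=0$. They show that $|T_0-T_{\eta_0}|\le Cn\eta_0=o(k)$ outside an event of probability at most $\exp(-c_1\sigma^2(\log n)^{1/4})$. This is negligible, since $k^2/v_n\asymp\sigma^2$.
\end{proof}

\section{Universality of the moderate deviations}

We return to $W_n$, and assume $(T_\alpha)$ and \eqref{regime}. Put $\gamma=(2-\alpha)/100$ and $L_0=(\log n)^{2/\alpha}$. Let $h_n(u)=n^{\alpha/2}u$ in case I and $h_n(u)=n^{1-\alpha/2}u^\alpha$ in case II. The relevant speed is
$$
s=\min\big(k^2/\log n,\ h_n(k)\big)\le n^{\alpha/2}k\le n^{2-50\gamma}.
$$
The two terms in the minimum agree at $k=k_n^*$. With $\cE=\{e:|X_e|>L_0\}$, define
\begin{gather*}
A^\circ=n^{-1/2}\Big(\sum_{e\in\cE}X_eB_e+\diag(Y_i1_{\{|Y_i|>L_0\}})\Big),\\
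D=n^{-1/2}\diag(Y_i1_{\{|Y_i|\le L_0\}}),\qquad A=A^\circ+D,\qquad \Xi=\Tr\xi(A),\\
\Sigma=\sum_{e\in\cE}|X_e|^\alpha+\sum_i|Y_i|^\alpha1_{\{|Y_i|>L_0\}} .
\end{gather*}
For $K\ge1$ let
$$
\cG_K=\{\Sigma\le Ks,\ |\Tr D|\le Kk,\ \|D\|_2^2\le\sqrt k\}.
$$
All these objects are functions of $A$.

\begin{lemma}\label{reduce}
Fix $K\ge1$. For large $n$ we have $P(\cG_K^c)\le e^{-cKs}$, with $c$ independent of $K$. Uniformly on $\cG_K$,
\begin{equation}\label{split}
\Xi=\Tr\xi(A^\circ)+\rho\Tr D+o(k),
\end{equation}
and the conclusions of Theorem \ref{deformed} hold for $U_n=\Delta_n-\Xi$, conditionally on $A$.
\end{lemma}

\begin{proof}
Since $L_0^\alpha=\log^2n$, independence gives $\E e^{c\Sigma}\le2$ for small $c$.

The truncated variable $\bar Y=Y1_{\{|Y|\le L_0\}}$ has mean $O(n^{-10})$. The logarithmic Laplace transform of $\bar Y-\E\bar Y$ is at most $Ct^2$ for $|t|\le1/L_0$. If $\alpha\ge1$, this bound holds for $|t|\le c$. If $\alpha>1$, the transform is at most $C|t|^{\alpha/(\alpha-1)}$ for $|t|\ge c$. Chebyshev's inequality gives
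\begin{equation}\label{trD}
P(|\Tr D|>u)\le2\exp\big(-c\min(u^2,h_n(u))\big),\qquad u\ge1 .
\end{equation}
The last condition in $\cG_K$ always holds if $k\ge L_0^4$. Otherwise $s\le L_0^8$, and by Hoeffding's inequality the condition fails with probability at most $e^{-n/L_0^4}$. This proves the first assertion.

By concavity of $t^{\alpha/2}$,
\begin{equation}\label{schatten}
\sum_i|\lambda_i(A^\circ)|^\alpha\le\sum_i\big((A^\circ)^2\big)_{ii}^{\alpha/2}\le\sum_{i,j}|A^\circ_{ij}|^\alpha\le Cn^{-\alpha/2}\Sigma .
\end{equation}
This is $O(k)$ on $\cG_K$. The differences $\eps_i=\lambda_i(A)-\lambda_i(A^\circ)$ sum to $\Tr D$, and $\sum_i\eps_i^2\le\|D\|_2^2$ by the Hoffman--Wielandt inequality. Hence $\sum_i\min(1,\lambda_i(A)^2)=O(k)$. Moreover
$$
\xi(\lambda+\eps)=\xi(\lambda)+\rho\eps+O(|\eps|\min(1,|\lambda|)+\eps^2),
$$
so the Cauchy--Schwarz inequality gives \eqref{split} with error $O(k^{3/4})$.

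We have
\begin{equation}\label{xialpha}
|\xi(t)|\le C|t|^\alpha\ \text{ if }\alpha\le1,\qquad |\xi(t)-\rho t|\le C|t|^\alpha\ \text{ if }\alpha\ge1 .
\end{equation}
If $Y=0$, then $\Tr A^\circ=0$. In case II, H\"older's inequality gives $|\Tr A^\circ|\le k(\Sigma/h_n(k))^{1/\alpha}$. So in all cases
\begin{equation}\label{bigpart}
|\Tr\xi(A^\circ)|\le Ck\big(\Sigma/h_n(k)+(\Sigma/h_n(k))^{1/\alpha}\big).
\end{equation}
Thus $\Xi=O(k)$ on $\cG_K$, and (D3) follows from \eqref{xiexp}.

Given $A$, the variables $X_e$ with $e\notin\cE$ are independent and conditioned on $|X_e|\le L_0$. Standardising them gives (D1) and changes the matrix by $O(n^{-9})$ in norm. We absorb this change by applying Theorem \ref{deformed} at the energies $y_n\pm n^{-8}$.

It remains to arrange (D2). We have $|\cE|\le Ks/\log^2n$ and $s\le dk$. So at most $2Kk/\log^2n$ indices are ends of more than $d$ edges of $\cE$. We remove all edges at these indices from $\cE$, and add to the matrix, on each removed edge, an independent term as in (D1), leaving $A$ unchanged. This perturbation has rank $o(k)$, so it changes the counting function by $o(k)$. Theorem \ref{deformed} now applies.
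\end{proof}

\begin{proof}[Proof of Theorem \ref{zone}]
Here $k\le n^{1-\gamma}$, and $k^2/v_n\asymp s\ll\min(k^2,h_n(k))$. By \eqref{split}, \eqref{bigpart} and \eqref{trD}, we have $s^{-1}\log P(\cG_K,\,|\Xi|>\eps k)\to-\infty$ for all $K$ and $\eps>0$. Taking $K$ large in Lemma \ref{reduce}, and then $\eps$ small, we obtain
$$
\log P(\pm\Delta_n\ge xk)=-(1+o(1))\,\frac{x^2k^2}{2v_n}\qquad\text{for every }x>0 .
$$
These asymptotics give the upper bound for closed sets. Since $x^2/2$ is strictly increasing for $x>0$, their differences give the lower bound for open intervals, and hence for open sets.
\end{proof}

\section{Moderate deviations beyond the Gaussian zone}

In this section we assume $(W_\alpha)$, which implies $(T_\alpha)$.

\begin{lemma}\label{kap}
In case I we have $0<\kappa<\infty$. If $\alpha\le1$ and $b\le a$, then \eqref{explicit} holds.
\end{lemma}

\begin{proof}
The argument for \eqref{schatten}, together with \eqref{xialpha}, gives $\Tr\xi(A)\le C\,\mathcal C(A)$. For $\alpha>1$ we use here that matrices of finite cost have trace zero. So $\kappa>0$. The $q\times q$ matrix with zero diagonal and all other entries $-1$ has finite cost. For it, $\Tr\xi(A)=(q-1)\xi(1)+\xi(1-q)$ is positive when $q$ is large. So $\kappa<\infty$.

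Let $\alpha\le1$, $b\le a$ and $\kappa_0=\inf_{t>0}t^\alpha/\xi(t)$. Matrices of size one show that $\kappa\le b\kappa_0$. For the converse, replace each summand $x_eB_e$ or $A_{ii}E_{ii}$ of $A$ by its positive part. This gives $A\le A'=\sum_lu_lu_l^*$ with $b\sum_l\|u_l\|^{2\alpha}\le\mathcal C(A)$. The nonzero eigenvalues of $A'$ are those of the Gram matrix of the $u_l$. As $\xi$ is increasing and $t^\alpha$ is concave,
$$
\kappa_0\Tr\xi(A)\le\kappa_0\Tr\xi(A')\le\Tr(A')^\alpha\le\sum_l\|u_l\|^{2\alpha}\le\mathcal C(A)/b .
$$
\end{proof}

\begin{lemma}\label{heavy}
Let $ck_n^*\le k\ll n$ and $0<x\le2$. For every sufficiently large fixed $K$,
$$
\log P(\cG_K,\ \Xi\ge xk)=-(1+o(1))\,J_n(xk).
$$
\end{lemma}

\begin{proof}
In this range $s\asymp J_n(k)$. Fix a small $\eps>0$.

{\it Case I, upper bound.} Put $\theta=(1-\eps)\kappa n^{\alpha/2}$. By \eqref{split} and \eqref{kappa}, on $\cG_K$ we have
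$$
\theta\,\Xi\le(1-\eps)\,n^{\alpha/2}\mathcal C(A^\circ)+\theta\rho\Tr D+o(s).
$$
The first two terms on the right form a sum of independent contributions of the entries. In its exponential moment, each edge gives the factor
$$
\E\exp\big((1-\eps)a|X|^\alpha1_{\{|X|>L_0\}}\big)=1+O(n^{-10}).
$$
If $Y=0$ there are no other factors. Otherwise $\alpha\le1$, and each diagonal entry gives $\E[e^{tY};|Y|\le L_0]+O(n^{-10})$, where $t=\theta\rho/\sqrt n$. If $\alpha<1$, then $tL_0\to0$. If $\alpha=1$, small matrices of size one show that $\kappa\le b/\rho$, so $t\le(1-\eps)b$. In both situations the factor is at most $\exp(Ct^2+n^{-9})$. The product of all factors is therefore at most $\exp(Cn^\alpha)=e^{o(s)}$. Chebyshev's inequality gives the bound $\exp(-(1-\eps)J_n(xk)+o(s))$.

{\it Case I, lower bound.} Choose a finite matrix $A_0$ with $\Tr\xi(A_0)>0$ and $\mathcal C(A_0)\le(1+\eps)\kappa\Tr\xi(A_0)$. Choose $\eps'\in(0,\eps)$ so small that multiplying its coefficients by arbitrary factors in $[1,1+\eps']$ keeps $\Tr\xi$ above $\Tr\xi(A_0)/(1+\eps)$.

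Since $k\ll n$, we can place $\ell=\lceil(1+2\eps)xk/\Tr\xi(A_0)\rceil$ disjoint copies of $A_0$ along the diagonal. For each nonzero coefficient $u$ of each copy, require the corresponding $X_e$ or $Y_i$ to lie between $u\sqrt n$ and $(1+\eps')u\sqrt n$. Require all other variables to lie in $[-L_0,L_0]$. By $(W_\alpha)$ this event has probability
$$
\exp\big(-(1+o(1))\,\ell\,n^{\alpha/2}\mathcal C(A_0)\big)\ge\exp\big(-(1+4\eps)J_n(xk)\big).
$$
On it $\Sigma\le Cs$, with $C$ independent of $\eps$ and $x$. Conditionally on it, $\E(\Tr D)^2$ and $\E\|D\|_2^2$ are bounded. So with conditional probability tending to one, $\cG_K$ holds and, by \eqref{split}, $\Xi\ge xk$.

{\it Case II.} Here $s\ll n^{\alpha/2}k$. By \eqref{split}, \eqref{schatten} and \eqref{xialpha},
$$
\Xi=\rho\,n^{-1/2}\sum_iY_i+o(k)\qquad\text{on }\cG_K .
$$
Put $u=xk/(\rho\sqrt n)$. Then $u\to\infty$ and $J_n(xk)=bnu^\alpha$. By Jensen's inequality, the event in the lemma implies $\sum_i|Y_i|^\alpha\ge(1-o(1))nu^\alpha$. As $\E e^{(1-\eps)b|Y|^\alpha}<\infty$, its probability is at most
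$$
\exp\big(C_\eps n-(1-\eps-o(1))\,bnu^\alpha\big).
$$
Conversely, the event occurs if $\cE$ is empty and all $Y_i$ lie in $[(1+\eps)u,(1+2\eps)u]$. This has probability $\exp(-(1+o(1))(1+\eps)^\alpha bnu^\alpha)$.

Letting $\eps\to0$ completes the proof in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The assertions about $\kappa$ are Lemma \ref{kap}. Passing to subsequences, we may assume that $k/k_n^*$ converges in $[0,\infty]$ and that $k$ stays on one side of $n^{1-\gamma}$.

If $k/k_n^*\to0$, the minimum in \eqref{mainformula} is asymptotic to $k^2/(2v_n)$, and Theorem \ref{zone} applies.

If $k/k_n^*\to\infty$, the minimum is asymptotic to $J_n(k)\asymp s$. Here $s\ll\min(k^2/v_n,n^{2-10\gamma})$. By Lemma \ref{reduce}, $s^{-1}\log P(|U_n|>\eps k\mid A)\to-\infty$ uniformly on $\cG_K$. The claim follows from Lemma \ref{heavy} with $x=1\pm\eps$ and $K$ large, on letting $\eps\to0$.

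In the remaining case $k\le n^{1-\gamma}$, and both $k^2/v_n$ and $J_n(k)$ are of order $s$. For $0<x<1$, Lemmas \ref{reduce} and \ref{heavy} give
$$
-\log P\big(\cG_K,\ U_n\ge xk,\ \Xi\ge(1-x)k\big)=\frac{x^2k^2}{2v_n}+J_n((1-x)k)+o(s).
$$
After division by $s$, the main terms are Lipschitz in $x\in[0,1]$, uniformly in $n$. Optimising over a fine grid therefore gives the lower bound for the probability.

For the upper bound fix an integer $q\ge2$. If $\Delta_n=U_n+\Xi\ge k$, then for some $l\in\{0,\dots,q-1\}$
$$
U_n\ge\frac lq\,k\qquad\text{and}\qquad\Xi\ge\frac{q-1-l}q\,k ,
$$
where a condition is omitted if its right side is zero. We apply the same two lemmas to each of these $q$ events on $\cG_K$, and take $K$ large. This gives the upper bound up to a factor $e^{Cs/q}$. Now let $q\to\infty$.

For the lower tail, apply the result to $-W_n$ at the energies $-y_n$ and $-y_n+n^{-8}$.
\end{proof}

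\section{Moderate deviations for eigenvalues in the bulk}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $W_n$, and define $t_i\in[-2,2]$ by $\varrho_{sc}((-\infty,t_i])=i/n$. Let $i=i(n)$ be such that $t_i\to y\in(-2,2)$.

\begin{corollary}
Under their respective assumptions on the entries and on $k$, Theorems \ref{zone} and \ref{main} hold with $n\rho\,(\lambda_i-t_i)$ in place of $\Delta_n$.
\end{corollary}

\begin{proof}
We use the relation between eigenvalues and the counting function as in \cite{Gu,DE}. For $x>0$ put $y_n=t_i+xk/(n\rho)$. Since $k\ll n$, we have $y_n\to y$ and $n\varrho_{sc}(I_n)=n-i-(x+o(1))k$. Hence
$$
\{n\rho(\lambda_i-t_i)\ge xk\}=\{N_{I_n}(W_n)\ge n-i+1\}=\{\Delta_n\ge(x+o(1))k\}.
$$
The exponents in both theorems change only by a factor $1+o(1)$ when the deviation does. This gives the upper tails, and the lower tails follow by considering $-W_n$. The MDP follows from the two tails as in the proof of Theorem \ref{zone}.
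\end{proof}

\begin{thebibliography}{99}

\bibitem{Au} F. Augeri, \emph{On the large deviations of traces of random matrices}, arXiv:1605.03894.

\bibitem{BC} C. Bordenave and P. Caputo, \emph{A large deviation principle for Wigner matrices without Gaussian tails}, Ann. Probab. \textbf{42} (2014), 2454--2496.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BLZ} P. Bourgade, P. Lopatto and O. Zeitouni, \emph{Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices}, arXiv:2312.13335.

\bibitem{BM} P. Bourgade and K. Mody, \emph{Gaussian fluctuations of the determinant of Wigner matrices}, Electron. J. Probab. \textbf{24} (2019).

\bibitem{DV} S. Dallaporta and V. Vu, \emph{A note on the central limit theorem for the eigenvalue counting function of Wigner matrices}, Electron. Commun. Probab. \textbf{16} (2011), 314--322.

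\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{DE} H. D\"oring and P. Eichelsbacher, \emph{Moderate deviations for the eigenvalue counting function of Wigner matrices}, arXiv:1104.0221.

\bibitem{EK} L. Erd\H{o}s and O. Kolupaiev, \emph{Beyond normal fluctuations in local laws for Wigner matrices}, arXiv:2609.03924.

\bibitem{ESY} L. Erd\H{o}s, B. Schlein and H.-T. Yau, \emph{Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices}, Ann. Probab. \textbf{37} (2009), 815--852.

\bibitem{Gu} J. Gustavsson, \emph{Gaussian fluctuations of eigenvalues in the GUE}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{41} (2005), 151--178.

\bibitem{HKR} Y. He, A. Knowles and R. Rosenthal, \emph{Isotropic self-consistent equations for mean-field random matrices}, Probab. Theory Related Fields \textbf{171} (2018), 203--249.

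\bibitem{Jo} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. \textbf{91} (1998), 151--204.

\bibitem{KKP} A. Khorunzhy, B. Khoruzhenko and L. Pastur, \emph{Asymptotic properties of large random matrices with independent entries}, J. Math. Phys. \textbf{37} (1996), 5033--5060.

\bibitem{LS} B. Landon and P. Sosoe, \emph{Applications of mesoscopic CLTs in random matrix theory}, Ann. Appl. Probab. \textbf{30} (2020), 2769--2795.

\bibitem{MNSV} S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, \emph{Index distribution of Gaussian random matrices}, Phys. Rev. Lett. \textbf{103} (2009), 220603.

\bibitem{Na} A. V. Nagaev, \emph{Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I}, Theory Probab. Appl. \textbf{14} (1969), 51--64.

\bibitem{OR} S. O'Rourke, \emph{Gaussian fluctuations of eigenvalues in Wigner random matrices}, J. Stat. Phys. \textbf{138} (2010), 1045--1066.

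\end{thebibliography}

\end{document}
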